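# Overlapping Differences Are Minimax for Block-Generator Coefficients When Regimes May Be Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng (2026) estimates the second block-generator coefficient of a switching diffusion from nonoverlapping differences and proposes it as a specification check. We determine the best possible accuracy of such direct recovery when the record need not be Markov. The class consists of stationary, locally mixing Itô processes in $\mathbb R^d$ with a finite recorded regime, controlled characteristics and a bounded positive design density. The $k$-th time derivative of the block has $r$ further derivatives in time and $s$ in space. For a probe that does not vanish at the design point, mesh $\Delta$ and horizon $T$, the minimax risk for the $k$-th coefficient is of order $\Delta^r+T^{-\rho}$ with an explicit exponent $\rho$, and overlapping differences attain it. For $k=2$, $r=1$ and a sufficiently fine mesh, the nonoverlapping rate $T^{-1/(4+d/s)}$ is optimal when $s\le2$. When $s>2$ it improves to $T^{-1/(3+(d+2)/s)}$ and no further. The matching example is a reversible switching diffusion with one unrecorded sign. For fully recorded switching diffusions and bandwidths with $\Delta=o(h^2)$, we also prove a studentized central limit theorem for the undersmoothed overlapping estimator at rate $\sqrt{n\Delta^2h^{d+2}}$.

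## 1. Introduction

Switching diffusions model a continuous state whose dynamics depend on a finite regime; see Yin and Zhu [14]. In applications the recorded regime may be a coarse label that merges several states of the system. The record then has memory, and one would like to detect this from its short-time behaviour.

Let $Z=(X,\Lambda)$ be stationary and observed at times $0,\Delta,\dots,n\Delta=T$. Cheng [2] studies the blocks
$$
P_t^{ij}g(x)=\mathbb E\big[g(X_t)\mathbf 1_{\{\Lambda_t=j\}}\mid X_0=x,\Lambda_0=i\big]
=\delta_{ij}g(x)+tB_{ij}g(x)+\tfrac{t^2}{2}C_{ij}g(x)+\cdots .
$$
He estimates $C_{ij}g(x)$ by smoothing nonoverlapping second differences with a local polynomial of degree $p$. With $s=p+1$, the error is
$$
O_{\mathbb P}\big((T\Delta^2h^d)^{-1/2}+\Delta+h^{s}\big),\tag{1.1}
$$
which is at best $T^{-1/(4+d/s)}$. He proposes to compare this estimate with the value implied by the drift, diffusion and switching rates.

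For a Markov record, $C_{ij}=\sum_\ell B_{i\ell}B_{\ell j}$. The comparison therefore adds information to the first-order coefficients only when the Markov property may fail. We ask how far (1.1) can be improved in that setting.

We answer this question at every order. Let $A_k^{ij}g(x)$ be the $k$-th time derivative of the block at zero, and suppose that $g(x)\ne0$. Consider stationary, locally mixing Itô processes for which $\partial_t^kP_t^{ij}g$ has $r$ bounded derivatives in time and $s$ in space (Assumptions A1–A4 below). Theorem 5.4 shows that the minimax risk is of order $\Delta^r+T^{-\rho}$, where
$$
\frac1\rho=2+\frac{2k-2}{r}+\frac ds-\mathbf 1_{\{k\ge2\}}\Big(\frac1r-\frac2s\Big)_+ .\tag{1.2}
$$
The setting of (1.1) is $k=2$, $r=1$. Its rate is optimal for local-constant and local-linear smoothing. For $p\ge2$ the optimal rate is $T^{-1/(3+(d+2)/s)}$. When $k\ge2$ and $s\ge2r$, the quantity $\Delta^r+T^{-\rho}$ is also the separation rate of the specification check against a fixed reference model (Corollary 5.5).

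To our knowledge, no minimax bound was known for these coefficients without the Markov property. Stanton [11] uses higher-order differences to estimate first-order diffusion coefficients, and Fan and Zhang [4] quantify the resulting inflation of the variance. Aït-Sahalia, Fan and Jiang [1] test the Markov hypothesis through the Chapman–Kolmogorov equation. Lang and Lu [9] bound the error of a memory-kernel estimator in terms of the error in estimated correlation functions. Stoltenberg, Mykland and Zhang [12] prove limit theorems for rolling second differences whose target is a quadratic covariation. Cheng [3] proves local asymptotic normality for parametric models with hidden regimes.

The upper bound starts from an observation in [2, Section 5.2]: the leading covariances of adjacent second differences cancel. There the cancellation is avoided by discarding every other starting index. We keep all indices and sum by parts, which moves one difference from the response to the kernel weight. When $\Delta\ll h^2$, this reduces the variance by a factor of order $\Delta/h^2$. Theorem 4.3 gives the resulting Gaussian limit within the Markov model of [2].

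The lower bound rests on three examples.

- In the main example, a rapidly refreshed unrecorded sign perturbs both the drift and a switching rate. The stationary law and all first-order coefficients are unchanged. We analyse its blocks by the projection method of Zwanzig [15] and Mori [10].
- The second example covers $k=1$ and $s\le2r$.
- The third is a process with memory whose sampled law is exactly that of a Markov model. It shows that the term $\Delta^r$ cannot be removed. Perturbing a path law while preserving prescribed marginals is an old device; compare Feller [5].

Sections 2 and 3 define the model and the class. Section 4 treats the estimator, Section 5 the lower bounds, and Section 6 the scope of the results. The appendix contains semigroup and mixing estimates for the examples.

## 2. Model and observation scheme

Let $S=\{1,\dots,m\}$ with $m\ge2$. Fix a pair $(i,j)\in S^2$, a design point $x\in\mathbb R^d$, an open ball $U_x$ centred at $x$, and integers $k,r,s\ge1$. The probe is $g\in C_c^\infty(\mathbb R^d)$ or $g\equiv1$, and
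$$f(y,\ell):=g(y)\mathbf 1_{\{\ell=j\}}.$$
Constants in $\lesssim$ may depend on these objects, on the bound $L$ below and on fixed auxiliary functions. They never depend on $n$, $\Delta$ or the tuning parameters.

### Recorded and unrecorded regimes

A switching diffusion is a Markov process with generator
$$
\mathcal LF(y,\ell)=b(y,\ell)^\top\nabla F+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(y,\ell)\nabla^2F\big)+\sum_{\ell'\ne\ell}q_{\ell\ell'}(y)\{F(y,\ell')-F(y,\ell)\}.
$$
It is *fully recorded* if $\Lambda$ is its regime, and *partially recorded* if $\Lambda$ is a function of its regime. The data are $\{Z_{l\Delta}:0\le l\le n\}$, with $0<\Delta\le1$ and $T=n\Delta\ge1$.

### Block coefficients

The conditional expectation defining $P_t^{ij}g$ makes sense for every stationary process. Put
$$A_k^{ij}g(y):=\partial_t^kP_t^{ij}g(y)\big|_{t=0}.$$
For a smooth fully recorded switching diffusion this is $\mathcal L^kf(y,i)$, as in [2]. We write $A_k(\mathbb P)$ for the value of $A_k^{ij}g(x)$ under a law $\mathbb P$.

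## 3. Assumptions and preliminaries

**Assumption A1 (Characteristics).** The process $Z=(X,\Lambda)$ is strictly stationary, càdlàg and adapted to a filtration $(\mathcal F_t)$. We have $dX_t=b_t\,dt+\sigma_t\,dW_t$, where $W$ is an $(\mathcal F_t)$-Wiener process and $b,\sigma$ are progressively measurable with $|b_t|+\|\sigma_t\|\le L(1+|X_t-x|)$. The jumps of $\Lambda$ have $(\mathcal F_t)$-intensity at most $L$.

**Assumption A2 (Local mixing).** For $t,t'\ge0$, almost surely on $\{X_t\in U_x\}$, the conditional law of the shifted path $Z_{t+t'+\cdot}$ given $\mathcal F_t$ is within $Le^{-t'/L}$ of the law of $Z$ in total variation.

**Assumption A3 (Local design).** On $U_x$ we have $\mathbb P(X_0\in dy,\Lambda_0=\ell)=\varpi_\ell(y)\,dy$, with $\varpi_\ell\le L$ for every $\ell$ and $\varpi_i\ge1/L$.

**Assumption A4 (Block regularity).** The block has a continuous version on $[0,1]\times U_x$ with $k+r$ continuous time derivatives, and for $0\le t\le1$,
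$$
\sup_{U_x}\big|\partial_t^{k+r}P_t^{ij}g\big|\le L,\qquad \big\|\partial_t^kP_t^{ij}g\big\|_{C^s(U_x)}\le L .
$$

Let $\mathcal P(L)$ be the class of models satisfying A1–A4. Assumptions A1–A3 of [2] imply our A1–A3 for some $L$. For $k=2$ and $r=1$, our A4 is a uniform version of the two inputs that control the bias in (1.1): a bounded third coefficient and Assumption A6 of [2]. As in [2], no ellipticity is required.

Let $h_0$ be the smaller of $1$ and half the radius of $U_x$. For $h\le h_0$, let $B_h$ be the closed ball of radius $h$ about $x$. Call $\phi$ *localized* if
$$\phi(y,\ell)=\phi_0\big((y-x)/h\big)\mathbf 1_{\{\ell=i\}}$$
for a fixed smooth $\phi_0$ supported in the unit ball. For a lag $\tau>0$, put
$$J:=k+r-1,\qquad \omega:=\min(1,\sqrt\tau/h).$$
We write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$.

**Lemma 3.1 (Short-time moments and design variance).** *Assume A1–A3. Let $\phi$ be localized, let $0\le t'\le J\tau\le1$, and write $\mathsf dF:=F(Z_{t+t'})-F(Z_t)$. Then*
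$$|\mathbb E_t\,\mathsf df|+\mathbb E_t(\mathsf df)^2\lesssim\tau,\tag{3.1}$$
$$\mathbb E_t(\mathsf d\phi)^2\lesssim\omega^2,\qquad \mathbb E(\mathsf d\phi)^2\lesssim\omega^2h^d,\qquad \mathbb E|\mathsf d\phi|\lesssim\omega h^d,\tag{3.2}$$
$$\mathbb P(X_{t+t'}\notin U_x\mid\mathcal F_t)\lesssim\tau^{k+r}\quad\text{on }\{X_t\in B_h\},\tag{3.3}$$
$$\operatorname{Var}\Big(\frac1{Nh^d}\sum_{l=0}^{N-1}\phi(Z_{l\tau})\Big)\lesssim\frac1{N\tau h^d}\qquad(N\ge1).\tag{3.4}$$

*Proof.* By Itô's formula, the drift of $f(Z)$ and the density of the predictable quadratic variation of its martingale part are bounded. This gives (3.1).

For $\phi(Z)$, both quantities are bounded by $Ch^{-2}\mathbf 1_{B_h}(X)$. Hence
$$
\mathbb E_t(\mathsf d\phi)^2\lesssim(h^{-2}+\tau h^{-4})\int_t^{t+t'}\mathbb P(X_z\in B_h\mid\mathcal F_t)\,dz .
$$
This proves the first two bounds in (3.2) when $\tau\le h^2$. When $\tau>h^2$ they follow from boundedness and A3. The third follows by Cauchy–Schwarz, since $\mathbb P(\mathsf d\phi\ne0)\lesssim h^d$.

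For (3.3), stop $X$ when it leaves $U_x$ and apply the Burkholder–Davis–Gundy inequality with exponent $2(k+r)$.

Finally, A2 and A3 give $|\operatorname{Cov}(\phi(Z_0),\phi(Z_t))|\lesssim h^de^{-t/L}$. Summing proves (3.4), as in [2, Lemma 5.1]. ∎

## 4. Overlapping local-polynomial recovery

Let $K\ge0$ be smooth, supported in the unit ball and of integral one. Let $\psi_p$ be the vector of monomials of degree at most $p=s-1$, with $e_0^\top\psi_p\equiv1$. Put
$$
M_p:=\int K\psi_p\psi_p^\top,\qquad \Phi(y,\ell):=(K\psi_p)\Big(\frac{y-x}h\Big)\mathbf 1_{\{\ell=i\}} .
$$
The matrix $M_p$ is positive definite. Let $c_0,\dots,c_J$ solve the Vandermonde system
$$\sum_{\nu=0}^Jc_\nu\nu^a=k!\,\mathbf 1_{\{a=k\}},\qquad 0\le a\le J.$$

Take a lag $\tau\in\Delta\mathbb N$ and set $N:=\lfloor T/\tau\rfloor-J+1$. For a function $F$ of the state, write $F_l:=F(Z_{l\tau})$. Define
$$
\widehat S:=\frac1{Nh^d}\sum_{l=0}^{N-1}\Phi_l\,\psi_p\Big(\frac{X_{l\tau}-x}h\Big)^{\!\top},\qquad
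\widehat R:=\frac1{Nh^d\tau^k}\sum_{l=0}^{N-1}\Phi_l\sum_{\nu=0}^Jc_\nu f_{l+\nu}.
$$
The estimator is $\widehat A_k:=e_0^\top\widehat S^{-1}\widehat R$, with value zero if $\widehat S$ is singular. Let $\overline A_k$ be its projection onto $[-L,L]$.

### 4.1. Risk bound

Put $\omega_1:=1$, and $\omega_k:=\omega$ for $k\ge2$. In this subsection $T\ge2$, $J\tau\le1$ and $h\le h_0$. In particular $N\tau\asymp T$.

**Lemma 4.1 (Overlap cancellation).** *Assume A1–A3. For localized $\phi$, the sum $\Sigma:=\sum_{l=0}^{N-1}\phi_l\sum_\nu c_\nu f_{l+\nu}$ satisfies*
$$\mathbb E|\Sigma-\mathbb E\Sigma|\lesssim\omega_k\sqrt{Th^d}+Nh^d\tau^{k+r}.$$

*Proof.* Put $\tilde c_\nu:=\sum_{\nu'>\nu}c_{\nu'}$. Since $\sum c_\nu=0$,
$$
\Sigma=\sum_{l=0}^{N+J-2}\Psi_l(f_{l+1}-f_l),\qquad \Psi_l:=\sum_{\nu=0}^{J-1}\tilde c_\nu\phi_{l-\nu}\mathbf 1_{\{0\le l-\nu<N\}} .
$$
Call $l$ interior if $J-1\le l<N$. There are at most $2J$ other indices. By (3.1), each contributes at most $C\sqrt{\tau h^d}\le C\omega_k\sqrt{Th^d}$ in $L^1$.

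If $k\ge2$, then $\sum\tilde c_\nu=\sum\nu c_\nu=0$, so an interior $\Psi_l$ is a linear combination of increments of $\phi(Z)$. Hence, for interior $l$ and $t\le(l-J+1)\tau$,
$$
\mathbb E_t\Psi_l^2\lesssim\omega_k^2,\qquad\mathbb E\Psi_l^2\lesssim\omega_k^2h^d,\qquad\mathbb E|\Psi_l|\lesssim\omega_kh^d.\tag{4.1}
$$
For $k=1$ these bounds are immediate.

By (3.3), the interior terms with $X_{l\tau}\notin U_x$ contribute $O(Nh^d\tau^{k+r})$ in $L^1$. It remains to bound the variance of the sum $\Sigma'$, over interior $l$, of
$$Y_l:=\mathbf 1_{U_x}(X_{l\tau})\Psi_l(f_{l+1}-f_l).$$
Write $Y_l=\bar Y_l+\tilde Y_l$ with $\bar Y_l:=\mathbb E_{l\tau}Y_l$. By (3.1),
$$
|\bar Y_l|\lesssim\tau|\Psi_l|\mathbf 1_{U_x}(X_{l\tau}),\qquad\mathbb E_{l\tau}\tilde Y_l^2\lesssim\tau\Psi_l^2 .\tag{4.2}
$$
Since $\tilde Y_l$ is orthogonal to $Y_{l'}$ for $l'<l$,
$$
\operatorname{Var}\Sigma'\le2\sum_l\operatorname{Cov}\Big(Y_l,\sum_{l'\ge l}Y_{l'}\Big)
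=2\operatorname{Cov}\Big(\sum_l\tilde Y_l,\Sigma'\Big)+2\sum_l\mathbb E[\bar Y_lD_l],\tag{4.3}
$$
where $D_l:=\mathbb E_{l\tau}\sum_{l'\ge l}(Y_{l'}-\mathbb EY_{l'})$.

We claim that $|D_l|\lesssim\omega_k$ on $\{X_{l\tau}\in U_x\}$. Each of the first $J$ terms is $O(\tau)$, and $\tau\le\omega_k$. Split the remaining terms into consecutive groups of $\lceil1/\tau\rceil$, the last possibly shorter, with sums $G_0,G_1,\dots$. By (4.1), (4.2) and martingale orthogonality,
$$\mathbb E_{l\tau}G_a^2\lesssim\tau^{-1}\cdot\tau\omega_k^2+\tau^{-2}\cdot\tau^2\omega_k^2\lesssim\omega_k^2 .$$
Moreover, $G_a$ is a function of the recorded path after time $l\tau+a$. For probability measures $\mu,\mu'$, Cauchy–Schwarz gives
$$|\mu G-\mu'G|^2\le2\|\mu-\mu'\|_{\rm TV}(\mu G^2+\mu'G^2),$$
which is the step behind Ibragimov's covariance inequality [8]. Thus A2 yields $|\mathbb E_{l\tau}G_a-\mathbb EG_a|\lesssim\omega_ke^{-a/(2L)}$, and the claim follows.

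The last sum in (4.3) is therefore $O(T\omega_k^2h^d)$. So is $\mathbb E(\sum\tilde Y_l)^2$, by (4.1) and (4.2). Consequently
$$\operatorname{Var}\Sigma'\lesssim(T\omega_k^2h^d\operatorname{Var}\Sigma')^{1/2}+T\omega_k^2h^d,$$
which gives $\operatorname{Var}\Sigma'\lesssim T\omega_k^2h^d$. ∎

**Theorem 4.2 (Risk of the overlapping estimator).** *If $T\ge2$, $J\tau\le1$ and $h\le h_0$, then uniformly over $\mathbb P\in\mathcal P(L)$,*
$$
\mathbb E\big|\overline A_k-A_k(\mathbb P)\big|\lesssim\tau^r+h^s+\frac{\omega_k}{\tau^{k-1}\sqrt{Th^d}} .
$$

*Proof.* Let $\vartheta$ be the coefficient vector of the degree-$p$ Taylor polynomial of $z\mapsto A_k^{ij}g(x+hz)$ at zero. Then $|\vartheta|\lesssim1$ and $e_0^\top\vartheta=A_k(\mathbb P)$. When $\widehat S$ is invertible,
$$\widehat A_k-A_k(\mathbb P)=e_0^\top\widehat S^{-1}(\widehat R-\widehat S\vartheta).$$
Taylor's theorem in time gives $\tau^{-k}\sum c_\nu P_{\nu\tau}^{ij}g=A_k^{ij}g+O(\tau^r)$ on $U_x$. Taylor's theorem in space then gives
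$$|\mathbb E(\widehat R-\widehat S\vartheta)|\lesssim\tau^r+h^s.$$
Lemma 4.1 and (3.4) bound the centred part in $L^1$ by the asserted quantity, because $\omega_k\tau^{1-k}\ge1$.

Finally, $\mathbb E\widehat S\succeq L^{-1}M_p$. By (3.4), the least eigenvalue of $\widehat S$ stays above a positive constant outside an event of probability $O((Th^d)^{-1/2})$. On that event the loss is at most $2L$. ∎

### 4.2. Second-order limit and studentization

Take $k=2$, $r=1$ and $\tau=\Delta$, and write $\widehat C:=\widehat A_2$. Following [2], put
$$
c_\Delta:=\frac{P_{2\Delta}^{ij}g-2P_\Delta^{ij}g+\delta_{ij}g}{\Delta^2},\qquad
\gamma:=\begin{cases}|\sigma(x,i)^\top\nabla g(x)|^2+\sum_{\ell\ne i}q_{i\ell}(x)g(x)^2,&i=j,\\ q_{ij}(x)g(x)^2,&i\ne j.\end{cases}
$$
With the equivalent kernel $K^*:=e_0^\top M_p^{-1}\psi_pK$, define
$$
\varsigma^2:=\frac{\gamma}{\varpi_i(x)}\int\big|\sigma(x,i)^\top\nabla K^*(z)\big|^2dz,
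$$
$$
\widehat{\operatorname{se}}^{\,2}:=\frac1{(Nh^d\Delta^2)^2}\sum_{l=1}^{N-1}\big\{e_0^\top\widehat S^{-1}(\Phi_l-\Phi_{l-1})\big\}^2(f_{l+1}-f_l)^2 .
$$

**Theorem 4.3 (Overlapping central limit theorem).** *Let $Z$ be a fully recorded switching diffusion with continuous coefficients that satisfies A1–A3, with $\varpi_i$ continuous at $x$. Suppose that*
$$\sup_n\|c_{\Delta_n}\|_{C^s(U_x)}<\infty,\qquad c_{\Delta_n}(x)=C_{ij}g(x)+O(\Delta_n).$$
*Put $\kappa_n:=(n\Delta_n^2h_n^{d+2})^{1/2}$. If $h_n\to0$, $\Delta_n=o(h_n^2)$, $\kappa_n\to\infty$ and $\kappa_n(\Delta_n+h_n^s)\to0$, then*
$$\kappa_n\{\widehat C-C_{ij}g(x)\}\xrightarrow{d}N(0,\varsigma^2),\qquad\kappa_n^2\,\widehat{\operatorname{se}}^{\,2}\xrightarrow{\mathbb P}\varsigma^2 .$$
*In particular, $\{\widehat C-C_{ij}g(x)\}/\widehat{\operatorname{se}}\xrightarrow{d}N(0,1)$ when $\varsigma^2>0$.*

The model hypotheses follow from those of [2, Theorem 5.8], whose Lemma 5.7 supplies the expansion of $c_\Delta(x)$. The normalization in that theorem is of order $\sqrt{n\Delta^3h^d}=o(\kappa_n)$.

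*Proof.* Let $P_t$ be the semigroup. The function $\dot f:=(P_\Delta f-f)/\Delta$ is bounded. Define the bounded innovations
$$\xi_l:=f_{l+1}-(P_\Delta f)_l,\qquad\xi_l':=\dot f_{l+1}-(P_\Delta\dot f)_l .$$
On $\{\Lambda_{l\Delta}=i\}$ we have the exact identity
$$
f_{l+2}-2f_{l+1}+f_l=\Delta^2c_\Delta(X_{l\Delta})+\xi_{l+1}-\xi_l+\Delta\xi_l' .
$$
The rate conditions imply $Th^d\to\infty$, so $\widehat S\to\varpi_i(x)M_p$ in probability by (3.4).

Put $\upsilon_n:=(n\Delta^2h^{d-2})^{1/2}=\kappa_n/h^2$, which tends to infinity. Martingale orthogonality gives $\Delta\sum\Phi_l\xi_l'=O_{\mathbb P}(h\upsilon_n)$. Expanding $c_\Delta$ about $x$ and summing by parts, we obtain
$$
\kappa_n\{\widehat C-C_{ij}g(x)\}=-\frac nN\,e_0^\top\widehat S^{-1}\,\frac1{\upsilon_n}\sum_{l=1}^{N-1}(\Phi_l-\Phi_{l-1})\xi_l+o_{\mathbb P}(1).\tag{4.4}
$$

Let $\phi$ be a fixed linear combination of the coordinates of $\Phi$. The terms $(\phi_l-\phi_{l-1})\xi_l$ are bounded martingale differences. Their predictable quadratic variation is
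$$\Delta\sum_l(\phi_l-\phi_{l-1})^2\,\Gamma_\Delta(Z_{l\Delta}),\qquad\Gamma_\Delta:=\Delta^{-1}\{P_\Delta(f^2)-(P_\Delta f)^2\}.$$
By Itô's formula and continuity of the coefficients, $\Gamma_\Delta$ is bounded and $\Gamma_\Delta(y,i)\to\gamma$ as $(\Delta,y)\to(0,x)$.

Set $\zeta_l:=\nabla\phi(Z_{(l-1)\Delta})^\top\sigma(x,i)(W_{l\Delta}-W_{(l-1)\Delta})$. We claim that
$$\mathbb E(\phi_l-\phi_{l-1}-\zeta_l)^2=o(\Delta h^{d-2}).$$
In Itô's formula for $\phi(Z)$, the drift contributes $O(\Delta^2h^{d-4})$ and the jumps contribute $O(\Delta h^d)$. Freezing $\sigma$ at $(x,i)$ costs $o(\Delta h^{d-2})$. Freezing $\nabla\phi$ costs $O(\Delta h^{d-2}\omega^2)$, by (3.2) applied to $h\nabla\phi$. Since $\omega\to0$, the claim follows.

Conditional Cauchy–Schwarz also gives $\mathbb E[\zeta_l^2|\Gamma_\Delta(Z_{l\Delta})-\gamma|]=o(\Delta h^{d-2})$. The predictable quadratic variation is therefore $\gamma\Delta\sum\zeta_l^2+o_{\mathbb P}(\upsilon_n^2)$.

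Replacing each $\zeta_l^2$ by its conditional mean changes $\upsilon_n^{-2}\Delta\sum\zeta_l^2$ by $O_{\mathbb P}((nh^d)^{-1/2})$. Then (3.4) shows that the predictable quadratic variation, divided by $\upsilon_n^2$, converges in probability to
$$\gamma\,\varpi_i(x)\int|\sigma(x,i)^\top\nabla\phi_0|^2 .$$
A martingale-difference array with uniformly vanishing increments and predictable quadratic variation converging to a constant is asymptotically centred normal with that variance [6, Corollary 3.1]. The Cramér–Wold device and (4.4) give the first assertion.

For the second, the terms $(\phi_l-\phi_{l-1})^2(f_{l+1}-f_l)^2$ are nonnegative and bounded, and their total expectation is $O(\upsilon_n^2)$. Their sum thus differs by $O_{\mathbb P}(\upsilon_n)$ from the sum of their conditional means. Since $\mathbb E_{l\Delta}(f_{l+1}-f_l)^2=\Delta\Gamma_\Delta(Z_{l\Delta})+O(\Delta^2)$, the limit is the one just computed. Polarization and the convergence of $\widehat S$ finish the proof. ∎

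## 5. Lower bounds

In this section $g(x)\ne0$, and we translate so that $x=0$. In the three constructions and the appendix, constants do not depend on $L$, and $L_0$ is a sufficiently large such constant. We write $\mathrm{KL}_T$ for the Kullback–Leibler divergence between laws of the entire recorded path on $[0,T]$, where $T\ge1$.

### The reference model

Under $\mathbb P_0$, let $dX=-X\,dt+\sqrt2\,dW$. Its generator is $\mathscr A=\operatorname{div}\nabla-y\cdot\nabla$, and its invariant density is the standard normal density $\varphi$. The regime is an independent stationary chain with all rates equal to one. Write $\mathcal L_0$ and $P_t^0$ for the joint generator and semigroup. The functions $P_t^0\mathcal L_0^af$ have spatial derivatives of every order bounded uniformly in $t$, and $\mathbb P_0\in\mathcal P(L_0)$.

Put $i':=j$ if $j\ne i$, and otherwise fix any $i'\ne i$. Let $R$ be the generator of unit-rate switching between $i$ and $i'$. Then $Rf(0,i)=\pm g(0)$.

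We use the scaled norms $\|F\|_\beta:=\max_{|\alpha|\le\beta}h^{|\alpha|}\sup|\partial^\alpha F|$. Mehler's formula gives
$$
\|P_t^0F\|_\beta\le\|F\|_\beta,\qquad\|P_t^0F\|_{\beta+1}\lesssim(1+ht^{-1/2})\|F\|_\beta .\tag{5.1}
$$
Fix smooth functions $\Theta$ and $\Xi\ge0$, supported in the unit ball, with $\Theta(z)=|z|^2/(2d)$ and $\Xi(z)=e^{z_1}$ near zero. For a small amplitude $\delta$, put
$$\theta(y):=\delta h\,\Theta(y/h),\qquad w(y):=\delta\,\Xi(y/h).$$

### 5.1. One unrecorded sign

**Proposition 5.1 (Hidden-sign alternative).** *Let $k\ge2$ and $s\ge2r$. For every sufficiently small $\epsilon>0$ there is a reversible switching diffusion on $\mathbb R^d\times S\times\{-1,1\}$, with diffusion matrix $2I$, whose record $(X,\Lambda)$ has a law $\mathbb P_1\in\mathcal P(L_0)$ with the following properties.*

1. *Its one-time law and its first-order coefficients, for all probes and regime pairs, are those of $\mathbb P_0$.*
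2. *$|A_k(\mathbb P_1)-A_k(\mathbb P_0)|\gtrsim\epsilon$.*
3. *$\mathrm{KL}_T(\mathbb P_1,\mathbb P_0)\lesssim T\epsilon^{1/\rho}$.*

*Proof.* **Construction.** With a small constant $\eta_0$, set
$$h:=\epsilon^{1/s},\qquad\tau:=\eta_0\epsilon^{1/r},\qquad\delta^2:=\epsilon h\tau^{k-2}.$$
Then $\tau\le\eta_0h^2$. Let $H\in\{-1,1\}$ denote the unrecorded sign, put $\mathcal D:=\nabla\theta\cdot\nabla+wR$, and define
$$
\widetilde{\mathcal L}F:=\mathcal L_0F+\frac H{1+H\theta}\,\mathcal DF+\frac{1-H\theta}{2\tau}\{F(\cdot,-H)-F(\cdot,H)\}.\tag{5.2}
$$
Thus the drift is $\nabla\log\{\varphi(1+H\theta)\}$, and both rates between $i$ and $i'$ equal $1+Hw/(1+H\theta)$. The last term is realized by redrawing $H$, with probabilities $\{1+H\theta(X)\}/2$, at the points of an independent Poisson process of rate $1/\tau$.

Both the dynamics with $H$ frozen and the redrawing are reversible for
$$\pi(dy,\ell,H):=\frac{1+H\theta(y)}{2m}\,\varphi(y)\,dy .$$
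We start from $\pi$. The law of $Z_0$ is then that of the reference model, and $\mathbb E[H_0\mid Z_0]=\theta(X_0)$. Since
$$\frac H{1+H\theta}=\frac{H-\theta}{1-\theta^2}$$
has conditional mean zero, property 1 holds. Assumptions A1 and A3 are immediate, and Lemma A.2 gives A2.

**The blocks.** Write the semigroup of (5.2), applied to $f$, as $P_t^0f+u(t)+(H-\theta)v(t)$, where $u$ and $v$ do not depend on $H$. The recorded block is the $i$-th component of $P_t^0f+u(t)$. Use the product rule and the identity
$$\frac{H(H-\theta)}{1+H\theta}=1-\frac{2\theta(H-\theta)}{1-\theta^2}.$$
The backward equation becomes
$$
\partial_tu=\mathcal L_0u+\mathcal D^*v,\qquad
\partial_tv=(\mathcal L_0-\tau^{-1})v+\mathcal G(P_t^0f+u)+\mathcal G'v,\tag{5.3}
$$
with $u(0)=v(0)=0$ and
$$
\mathcal D^*v:=-v\,\mathscr A\theta-\nabla\theta\cdot\nabla v+wRv,\qquad
\mathcal G:=\frac{\mathcal D}{1-\theta^2},\qquad
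\mathcal G'v:=-\frac{2\theta\mathcal Dv+|\nabla\theta|^2v}{1-\theta^2}.
$$
Lemma A.1 gives
$$\sup_{t\le1}\|\partial_t^ku\|_s\lesssim\epsilon=h^s,\qquad\sup_{t\le1}\|\partial_t^{k+r}u\|_0\lesssim\epsilon\tau^{-r}\lesssim1,$$
which proves A4.

At zero, $\theta=0$, $\nabla\theta=0$, $\mathscr A\theta=\delta/h$ and $w=\delta$. Hence
$$\mathcal D^*\mathcal Gf(0,i)=-\delta^2h^{-1}Rf(0,i)+O(\delta^2).$$
By (A.1),
$$|A_k(\mathbb P_1)-A_k(\mathbb P_0)|=\epsilon\{|g(0)|+O(h+\eta_0)\},$$
where the constant in the remainder does not depend on $\eta_0$. Choosing $\eta_0$ small proves property 2.

**The divergence.** Reveal the redrawing times $0=t_0<t_1<\cdots$ to the statistician, and adjoin an independent copy of them under $\mathbb P_0$. This can only increase the divergence. Given these times, each $Z_{t_a}$ has the reference stationary law, and the sign drawn at $t_a$ depends on the past only through $X_{t_a}$.

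Under $\mathbb P_0$, define the martingale
$$
dM_t:=2^{-1/2}\nabla\theta(X_t)\cdot dW_t+w(X_t)\big(dN_t^{ii'}-\mathbf 1_{\{\Lambda_t\in\{i,i'\}\}}dt\big),
$$
where $N^{ii'}$ counts the switches between $i$ and $i'$. It satisfies $d\langle M\rangle_t\lesssim\delta^2\mathbf 1_{B_h}(X_t)\,dt$. For fixed $H$, let $\mathcal E^H$ be the stochastic exponential of $\int H\{1+H\theta(X)\}^{-1}dM$. By Girsanov's theorem, the likelihood ratio of a recorded segment of length $t$, given its starting point, is
$$\mathcal R_t=\sum_{H=\pm1}\frac{1+H\theta(X_0)}2\,\mathcal E_t^H .$$
The terms of first order in $\delta$ cancel. Indeed, because $\sum_HH=0$,
$$
d\mathcal R_t=\frac12\sum_{H=\pm1}H\Big(\mathcal E_{t-}^H\,\frac{1+H\theta(X_0)}{1+H\theta(X_t)}-1\Big)dM_t.\tag{5.4}
$$

The Itô isometry gives
$$\mathbb E_0(\mathcal E_t^H-1)^2\lesssim\delta^2\int_0^t\big\{h^d+\mathbb E_0(\mathcal E_{t'}^H-1)^2\big\}dt',$$
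so $\mathbb E_0(\mathcal E_t^H-1)^2\lesssim\delta^2h^dte^{C\delta^2t}$ by Gronwall's inequality. (Here $\mathbb E_0$ is expectation under $\mathbb P_0$.) Reversibility and the spectral theorem give
$$\mathbb E_0\{\theta(X_t)-\theta(X_0)\}^2\le2t\int|\nabla\theta|^2\varphi\lesssim\delta^2h^dt .$$
Inserting both bounds into (5.4), we obtain
$$\mathbb E_0(\mathcal R_t-1)^2\lesssim\delta^4h^dt^2e^{C\delta^2t}.$$

This bounds the mean conditional divergence of a segment of length $t$. The expected number of segments starting in $[0,T]$ is $1+T/\tau$. The full length of each is exponential with mean $\tau$ and independent of its starting time. The chain rule therefore gives
$$
\mathrm{KL}_T(\mathbb P_1,\mathbb P_0)\lesssim(1+T/\tau)\,\delta^4h^d\tau^2\lesssim T\epsilon^2h^{d+2}\tau^{2k-3}\lesssim T\epsilon^{1/\rho}.\qquad∎
$$

### 5.2. A perturbed switching rate

**Proposition 5.2 (First order and low spatial smoothness).** *Let $k=1$ or $s\le2r$. For every sufficiently small $\epsilon>0$ there are $\mathbb Q_0,\mathbb Q_1\in\mathcal P(L_0)$ with*
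$$|A_k(\mathbb Q_1)-A_k(\mathbb Q_0)|\gtrsim\epsilon,\qquad\mathrm{KL}_T(\mathbb Q_1,\mathbb Q_0)\lesssim T\epsilon^{1/\rho}.$$
*Both are fully recorded switching diffusions if $m\ge3$ or $s\ge2r$.*

*Proof.* Put
$$h:=\epsilon^{1/s},\qquad\tau:=\epsilon^{1/r},\qquad\delta:=\epsilon\tau^{k-1},\qquad\varkappa:=\min(1,h^2/\tau).$$
If $m=2$ and $\varkappa<1$, add a third regime and record it as $i'$. Let $m'$ be the resulting number of regimes.

The position has generator $\varkappa\mathscr A$ in regimes $i,i'$ and generator $\mathscr A$ in the others. Under $\mathbb Q_0$ all rates are one. Under $\mathbb Q_1$ the two rates between $i$ and $i'$ are $1+w$. In both models the invariant law is the product of $\varphi$ and the uniform law. Hence A1 and A3 hold, and Lemma A.2 gives A2. Girsanov's theorem gives
$$\mathrm{KL}_T(\mathbb Q_1,\mathbb Q_0)\le T\int w^2\varphi\lesssim T\delta^2h^d=T\epsilon^{1/\rho}.$$

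Under $\mathbb Q_0$, conditionally on the regime path, $X$ is a deterministic time change of the Ornstein–Uhlenbeck process. So each space-time derivative of $P_tf$ is bounded uniformly in $\varkappa$.

Under $\mathbb Q_1$, the sum $P_tf(\cdot,i)+P_tf(\cdot,i')$ and the remaining components solve a closed system that does not involve $w$. The difference $V:=P_tf(\cdot,i)-P_tf(\cdot,i')$ solves
$$\partial_tV=(\varkappa\mathscr A-m'-2w)V,\qquad V(0)=\pm g .$$
Let $V^0$ be the solution for $w=0$, and put $v_a:=\partial_t^a(V-V^0)$. The two blocks differ by $v_0/2$, and
$$
\partial_tv_a=v_{a+1}=(\varkappa\mathscr A-m'-2w)v_a-2w\,\partial_t^aV^0,\qquad v_0(0)=0 .
$$

For $F$ supported in $B_h$ we have $\|\varkappa\mathscr AF\|_\beta\lesssim\tau^{-1}\|F\|_{\beta+2}$. Induction gives $\|v_a(0)\|_\beta\lesssim\delta\tau^{1-a}$ for $a\ge1$. The semigroup $e^{t\varkappa\mathscr A}$ contracts $\|\cdot\|_\beta$, so Duhamel's formula and Gronwall's inequality extend this bound to $t\le1$. This proves A4.

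Finally, $v_1(0)=\mp2wg$. If $k\ge2$, then $\varkappa=h^2/\tau$, and in the variable $z=y/h$,
$$\varkappa\mathscr A=\tau^{-1}(\operatorname{div}_z\nabla_z-h^2z\cdot\nabla_z).$$
Since $\Xi(z)=e^{z_1}$ near zero, the value of $v_k(0)$ at $y=0$ is $\mp2\epsilon\{g(0)+o(1)\}$ as $\epsilon\to0$. ∎

### 5.3. Exact aliasing

**Proposition 5.3 (Memory invisible on the grid).** *For every $k,r,s\ge1$ and $\Delta\in(0,1]$ there is $\mathbb P_2\in\mathcal P(L_0)$ under which $(Z_{l\Delta})_{l\ge0}$ has exactly the same law as under $\mathbb P_0$, while*
$$|A_k(\mathbb P_2)-A_k(\mathbb P_0)|\gtrsim\Delta^r .$$
*All coefficients of order less than $k$, for all probes and regime pairs, agree with those of $\mathbb P_0$.*

*Proof.* Keep $X$ as in the reference model and independent of $\Lambda$. We modify the regime inside random windows of length $\Delta$.

**One window.** Fix a nonzero $\chi\in C_c^\infty(0,1)$ and a small constant $\eta_1>0$. For $0\le t_1\le t_2\le\Delta$, put
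$$
F(t_1,t_2):=\eta_1\Delta^r(t_2-t_1)^k\chi(t_1/\Delta)\chi(t_2/\Delta),\qquad\lambda:=-\partial_1\partial_2F .
$$
Then $|\lambda|\lesssim\eta_1\Delta^{k+r-2}\le\eta_1$, and
$$
\int_0^z\!\!\int_{z'}^\Delta\lambda(t_1,t_2)\,dt_2\,dt_1=F(z,z'),\qquad0\le z\le z'\le\Delta.\tag{5.5}
$$

A window entered in a regime other than $i$ follows the reference chain. In a window entered in $i$, consider the paths that jump to $i'$ at $t_1$, return to $i$ at $t_2$, and make no other jump. Their reference density is $e^{-(m-1)\Delta}$. Add $\lambda(t_1,t_2)$ to this density, and subtract $\iint\lambda$ from the probability of the constant path. For small $\eta_1$ the result is a probability law whose density with respect to the reference law lies in $[1/2,2]$. Its jump intensities are therefore at most four times the reference intensities.

All modified paths end in $i$. By (5.5), the probability of being in $i'$ at any single time $z$ changes by $F(z,z)=0$. Thus *the joint law of the entry regime, the regime at any one interior time, and the exit regime is unchanged.*

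**Placing the windows.** Take an independent Poisson process on $\mathbb R$ of rate $1/\Delta$. A point $t$ opens the window $(t,t+\Delta)$ if there is no point in $(t-\Delta,t)$. The windows are disjoint, and their starting points have intensity $e^{-1}/\Delta$. Outside the windows, $\Lambda$ follows the reference chain.

Given the windows, transitions between times outside them are those of the reference chain. Taking uniform marginals at these times defines a stationary process. It satisfies A1 for the filtration generated by $Z$ and the Poisson points. Assumption A3 holds, and Lemma A.2 gives A2.

Each window contains at most one grid point. By the three-point property, the sampled process has the reference law, even conditionally on the windows.

**The blocks.** The law of $(\Lambda_0,\Lambda_t)$ changes only when $0$ and $t$ lie in the same window. Suppose that this window is entered in $i$, and that the two times have positions $z$ and $z+t$ in it. By (5.5) and the unchanged marginals, the probabilities of $(i,i)$ and $(i',i')$ increase by $F(z,z+t)$, and those of $(i,i')$ and $(i',i)$ decrease by the same amount. Averaging over $z$ and conditioning on $\Lambda_0=i$ gives
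$$
P_t^{ij}g=\big\{\mathbb P_0(\Lambda_t=j\mid\Lambda_0=i)\pm e^{-1}\eta_1\Delta^rt^kG(t/\Delta)\big\}\,e^{t\mathscr A}g,
$$
where $G(z'):=\int\chi(z)\chi(z+z')\,dz$.

The function $G$ is smooth and compactly supported, with $G(0)>0$. The $a$-th time derivative of the added term is $O(\Delta^{k+r-a})$ for $a\le k+r$, which proves A4. The target changes by $\pm e^{-1}\eta_1k!\,G(0)g(0)\Delta^r$. Every block changes by $O(t^k)$, so the lower-order coefficients are unchanged. ∎

### 5.4. The minimax rate and the specification check

Put $\varepsilon_n:=\Delta^r+T^{-\rho}$, with $\rho$ defined by (1.2).

**Theorem 5.4 (Minimax rate).** *Let $k,r,s\ge1$, $g(x)\ne0$ and $L\ge L_0$. Uniformly over $0<\Delta\le1$ and $T=n\Delta\ge1$,*
$$
\inf_{\widetilde A}\ \sup_{\mathbb P\in\mathcal P(L)}\mathbb E\big|\widetilde A-A_k(\mathbb P)\big|\asymp\varepsilon_n ,
$$
*where the infimum is over all estimators based on $Z_0,Z_\Delta,\dots,Z_{n\Delta}$. The lower bound $T^{-\rho}$ remains valid if the entire path on $[0,T]$ is recorded.*

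*Proof.* If $\varepsilon_n$ exceeds a small constant, the estimator zero gives the upper bound. Otherwise take
$$h=\varepsilon_n^{1/s},\qquad\tau=\Delta\lceil\varepsilon_n^{1/r}/\Delta\rceil\asymp\varepsilon_n^{1/r}$$
in Theorem 4.2. The bias terms are $O(\varepsilon_n)$. The square of the stochastic term is of order $T^{-1}\varepsilon_n^{2-1/\rho}\le\varepsilon_n^2$.

For the lower bound we use Le Cam's two-point argument [13, Chapter 2]. For any two laws, the sum of the risks is at least the distance between the targets times one minus the total variation distance between the data laws. By Pinsker's inequality, the latter distance is at most $\sqrt{\mathrm{KL}_T/2}$. Propositions 5.1 and 5.2 cover all $(k,r,s)$. Applied with $\epsilon$ equal to a small multiple of $T^{-\rho}$, they give the bound $T^{-\rho}$. Proposition 5.3 gives the bound $\Delta^r$. ∎

Let $\mathcal H(\epsilon)$ consist of the members of $\mathcal P(L)$ that have the same one-time law and first-order coefficients as $\mathbb P_0$ and satisfy $|A_k(\mathbb P)-A_k(\mathbb P_0)|\ge\epsilon$. Define the risk of a test as its type I error under $\mathbb P_0$ plus its largest type II error over the alternative.

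**Corollary 5.5 (Separation rate of the specification check).** *In Theorem 5.4, let $k\ge2$ and $s\ge2r$. For every $\alpha\in(0,1)$ there are $c,C>0$ such that some test has risk at most $\alpha$ against $\mathcal H(C\varepsilon_n)$, while every test has risk at least $1-\alpha$ against $\mathcal H(c\varepsilon_n)$.*

*Proof.* Reject when the estimator from Theorem 5.4 differs from $A_k(\mathbb P_0)$ by at least $C\varepsilon_n/2$. Markov's inequality bounds the risk by a constant times $1/C$.

For the converse, use Proposition 5.3 if $\Delta^r\ge T^{-\rho}$. Otherwise use Proposition 5.1, with $\epsilon$ a small enough multiple of $T^{-\rho}$ that the total variation distance is at most $\alpha$. ∎

## 6. Discussion

For $k=2$, $r=1$ and a sufficiently fine mesh, the results compare with (1.1) as follows.

| Degree $p=s-1$ | Best rate from (1.1) | Minimax rate over $\mathcal P(L)$ |
|---|---|---|
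| $p\le1$ | $T^{-1/(4+d/s)}$ | $T^{-1/(4+d/s)}$ |
| $p\ge2$ | $T^{-1/(4+d/s)}$ | $T^{-1/(3+(d+2)/s)}$ |

The order of the variance improves only when the process moves much less than one bandwidth during a lag. The simulations in [2] have $\Delta/h^2$ between about $57$ and $101$, so they lie outside this range. For $k=1$, Theorem 5.4 shows that the first-order rate $\Delta+T^{-s/(2s+d)}$ of [2] is optimal over the class with $r=1$.

The scope of the lower bounds is as follows.

- The class bounds derivatives of the block, and not derivatives of the primitive coefficients.
- For $k\ge2$ and $s>2r$, the example needs an unrecorded sign whose switching rate grows with $T$. We do not claim this lower bound for fully recorded Markov models. The aliasing example also has memory.
- For $s<2r$, the example in Proposition 5.2 has a small diffusion coefficient in two regimes. Uniformly elliptic subclasses are not covered in that range.
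- For probes with $g(x)=0$, only the upper bound is proved.
- Corollary 5.5 concerns a specified null model. A fitted value may replace $A_k(\mathbb P_0)$ if its error is uniformly $O_{\mathbb P}(\varepsilon_n)$.

## Appendix A. Auxiliary semigroup and mixing estimates

**Lemma A.1 (Derivatives of the hidden-sign blocks).** *Let $(u,v)$ solve (5.3) with $\tau\le h^2\le1$. Fix integers $a\ge2$ and $\beta\ge0$. For $\delta$ below a constant that does not depend on $h$ or $\tau$,*
$$
\big\|\partial_t^au(0)-(-\tau)^{2-a}\mathcal D^*\mathcal Gf\big\|_\beta\lesssim\frac\tau{h^2}\cdot\frac{\delta^2}h\tau^{2-a},\tag{A.1}
$$
$$
\sup_{t\le1}\|\partial_t^au(t)\|_\beta\lesssim\frac{\delta^2}h\tau^{2-a}.\tag{A.2}
$$

*Proof.* Write $u_a:=\partial_t^au$, $v_a:=\partial_t^av$ and $f^{(a)}(t):=P_t^0\mathcal L_0^af$. The pair $(u_a,v_a)$ solves (5.3) with $f^{(a)}$ in place of $P_t^0f$. For every order $\beta$,
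$$
\|\mathcal D^*F\|_\beta+\|\mathcal GF\|_\beta\lesssim\frac\delta h\|F\|_{\beta+1},\qquad
\|\mathcal G'F\|_\beta\lesssim\delta^2\|F\|_{\beta+1},\qquad
\|\mathcal Gf^{(a)}(t)\|_\beta\lesssim\delta .
$$
All these functions are supported in $B_h$. For $F$ supported in $B_h$ we also have $\|\mathcal L_0F\|_\beta\lesssim h^{-2}\|F\|_{\beta+2}$.

**At time zero.** We have $u_1=0$, $v_1=\mathcal Gf$, and
$$
u_{a+1}-\mathcal D^*v_a=\mathcal L_0u_a,\qquad
v_{a+1}+\tau^{-1}v_a=\mathcal L_0v_a+\mathcal G(f^{(a)}+u_a)+\mathcal G'v_a .
$$
Suppose that $\|u_a\|_\beta\lesssim\delta^2h^{-1}\tau^{2-a}$ and $\|v_a\|_\beta\lesssim\delta\tau^{1-a}$ for all $\beta$, as is true for $a=1$. The two right-hand sides are then bounded by $\tau/h^2$ times $\delta^2h^{-1}\tau^{1-a}$ and $\delta\tau^{-a}$, respectively. Induction proves these bounds for all $a\ge1$, together with
$$\|v_a(0)-(-\tau)^{1-a}\mathcal Gf\|_\beta\lesssim(\tau/h^2)\,\delta\tau^{1-a}.$$
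This gives (A.1).

**For $t\le1$.** Split $v_a=v^\circ+\bar v$, where $v^\circ(t):=e^{-t/\tau}P_t^0v_a(0)$. In each scaled norm, $v^\circ(t)$ is $O(\delta\tau^{1-a}e^{-t/\tau})$. Duhamel's formula gives
$$
u_a(t)=P_t^0u_a(0)+\int_0^tP_{t-t'}^0\mathcal D^*(v^\circ+\bar v)(t')\,dt',
$$
$$
\bar v(t)=\int_0^te^{-(t-t')/\tau}P_{t-t'}^0\big\{\mathcal Gf^{(a)}+\mathcal G'v^\circ+\mathcal Gu_a+\mathcal G'\bar v\big\}(t')\,dt' .
$$
Let $\mathsf U$ and $\mathsf V$ be the suprema over $t\le1$ of $\|u_a\|_{\beta+1}$ and $\|\bar v\|_{\beta+1}$. They are finite. Indeed, for fixed parameters, Picard iteration of these formulas with the integrable singularity in (5.1) produces a solution with bounded derivatives of every order, and Itô's formula identifies it with the semigroup.

Apply the first bound in (5.1) to the terms containing $u_a(0)$, $f^{(a)}$ or $v^\circ$. Apply the second to the terms containing $u_a(t')$ or $\bar v$. Since
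$$\int_0^\infty e^{-t/\tau}(1+ht^{-1/2})\,dt\lesssim h\sqrt\tau,$$
we obtain
$$
\mathsf U\lesssim\delta^2h^{-1}\tau^{2-a}+\delta h^{-1}\mathsf V,\qquad
\mathsf V\lesssim\delta\tau^{2-a}+\delta\sqrt\tau\,(\mathsf U+\mathsf V).
$$
Substitute the first inequality into the second and use $\sqrt\tau\le h$. For small $\delta$ this yields $\mathsf V\lesssim\delta\tau^{2-a}$, and (A.2) follows. ∎

**Lemma A.2 (Uniform mixing of the examples).** *The models in Propositions 5.1–5.3 satisfy A2 with a constant that does not depend on $\epsilon$ or $\Delta$.*

*Proof.* **Proposition 5.1.** Compare the process with the product of the reference model and an independent sign that flips at unit rate. The product has a spectral gap. The density of $\pi$ with respect to its invariant law lies in $[1/2,3/2]$, and the Dirichlet form of (5.2) dominates a fixed multiple of its Dirichlet form. By the usual comparison [7], the semigroup $\widetilde P_t$ of (5.2) has a spectral gap bounded below.

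Next consider the law under which $Z$ follows the reference model and $H$ is redrawn by the same rule as before. On $[0,1]$, the Girsanov density of (5.2) with respect to this law has a bounded second moment. For a starting point $(z,H)$ with position in $U_x$, Cauchy–Schwarz and the Mehler kernel give
$$\{\widetilde P_1G(z,H)\}^2\lesssim P_1^0\big(\max_{H'}G(\cdot,H')^2\big)(z)\lesssim\pi(G^2).$$
Apply this to $\widetilde P_{t-1}G-\pi G$ for bounded $G$. We obtain exponential convergence in total variation, uniformly over such starting points. The Markov property gives A2.

**Proposition 5.2.** Realize the unit rates by redrawing the regime uniformly at rate $m'$. The additional switches only exchange $i$ and $i'$. Hence $X$ is an Ornstein–Uhlenbeck process run with a clock that is determined by the initial regime and the redraws.

If $\varkappa=1$, the clock equals $t$. Otherwise it is at least the time spent outside $\{i,i'\}$. In either case it exceeds $ct$ at time $t$ outside an event of probability $Ce^{-ct}$, uniformly in $\varkappa$.

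Couple a copy started in $U_x$ with a stationary copy, using the same redraws. After the first redraw their regimes agree up to the exchange of $i$ and $i'$. By the Mehler formula, their positions can be made equal at time $t/2$ outside an event of exponentially small probability. Use common noise afterwards. The positions remain equal, and the next redraw makes the regimes equal. This proves A2.

**Proposition 5.3.** The position is independent of the regime and mixes exponentially from $U_x$. For the regime, condition on $\mathcal F_0$ and on all Poisson points, and let $t\ge2\Delta$. Let $t_1$ be the first time in $[0,\infty)$ outside the windows, and let $t_2$ be the last such time in $[0,t]$. Then $t_2-t_1\ge t-2\Delta$, and the transition from $t_1$ to $t_2$ is that of the reference chain. So the conditional law of $\Lambda_{t_2}$ is within $e^{-m(t-2\Delta)}$ of uniform.

If this law is replaced by the uniform law, the path after $t$ has a conditional law that depends only on the windows meeting $[t,\infty)$. These windows are determined by the Poisson points after $t-2\Delta$, which are independent of $\mathcal F_0$. Averaging over the points and using stationarity proves A2. ∎
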